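# Prototype selection for Classification with missing values

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nearest Neighbor rules are often applied to incomplete data by comparing two objects only on the variables recorded for both. We determine when this dissimilarity leads to optimal classification of continuous data. If the whole training sample is kept, the $k$-NN rule is inconsistent as soon as two patterns of recorded variables overlap. If prototypes are selected by minimizing the empirical error, consistency is recovered for every family of patterns, under a positivity condition that allows values to be missing not at random. With a single neighbor, it is recovered if and only if the family satisfies an explicit combinatorial condition.

For data sources that share a core of variables, we also find the exact order of the best attainable excess error, in terms of both the sample size and the number of prototypes. Prototype rules reach the unrestricted minimax rate if and only if the core contains at least half of the variables of the largest pattern.

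**Keywords:** Classification, Nearest Neighbor, Prototype Selection, Missing Values, Bayes Consistency, Minimax Rates.

## 1 Introduction

A Nearest Neighbor (NN) rule needs nothing but a dissimilarity between objects. When a database has blanks, the usual choice is to average the discrepancies over the variables available in both objects, [5, 7]. In its quadratic form this is the *partial distance*, known in software, up to a constant factor, as the nan-Euclidean distance. It violates the triangle inequality and vanishes on pairs of distinct objects.

Carrizosa, Martín-Barragán, Plastria and Romero Morales [2] introduced the $p$-Prototypes Nearest Neighbor ($p$-PNN) model, in which $p$ prototypes are chosen to minimize the empirical misclassification cost. One of their main arguments for the model is that, through the partial distance, it handles missing values without distributional assumptions. Their evidence is experimental. They leave open how $p$ should be chosen, and how it affects the loss of accuracy caused by blanks.

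For metrics such questions are well understood. In Euclidean space the $k$-NN rule is universally consistent, [16], and so are suitable prototype rules, see Chapter 19 of [4]. In general separable metric spaces $k$-NN may fail, [3], while relabelled prototypes remain consistent, [8, 9]. Error and compression rates are given in [8, 11], and generalization bounds for semimetrics in [6]. These results do not settle consistency under the partial distance.

Incomplete data can also be classified consistently by other means: by treating each pattern separately, or by imputing before learning, [10, 13]. Sell, Berrett and Cannings [15] obtain minimax rates, for fully observed queries, by combining NN estimates computed on fixed sets of variables. These methods avoid ranking dissimilarities that were computed on different variables. To our knowledge, no consistency theory is available for the rules that do rank them.

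In this paper we provide one. The answer depends on the family $\mathcal P$ of patterns, i.e., of sets of recorded variables, that occur in the data.

- Voting without selection fails whenever two patterns overlap (Proposition 2).
- Selection combined with voting is consistent for every $\mathcal P$ (Theorem 4).
- Selection with one neighbor, the $p$-PNN model itself, is consistent for all regular distributions exactly when $\mathcal P$ is *peelable* (Theorem 6). This holds if complete records occur, or if some variable is never missing. When it fails, no set of prototypes of any size comes close to the Bayes error, even after relabelling.
- Suppose that the largest pattern has $m$ variables, that $q$ variables are never missing, and that the maximal patterns have no other variable in common. For $\beta$-Hölder class probabilities, the best excess error attainable with $p$ prototypes out of $N$ objects has exact order
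$$p^{-1/(m/\beta+m/q-1)}+N^{-1/(m/\beta+\max\{2,\,m/q\})},$$
and it is attained in polynomial time (Theorem 11).

Section 2 fixes the notation and shows why selection is needed. Consistency is studied in Section 3, and the number of prototypes in Section 4. Section 5 lists some open questions. The lower bound of Theorem 11 is proved in the Appendix.

## 2 The model

### 2.1 Classification rules

Let $V=\{1,\dots,n\}$ be the set of variables and $C$ a finite set of classes. An *object* is a pair $u=(A,x)$, where the non-empty set $A=D(u)\subset V$ is its *pattern* and $x\in\mathbb R^A$. Subscripts denote restriction to a set of variables, $\|\cdot\|$ is the Euclidean norm, and $\mathbb B(x,r)$ is a closed Euclidean ball. With $G=D(u)\cap D(v)$, the partial distance is
$$d(u,v)=\frac{\|u_G-v_G\|}{\sqrt{|G|}}\quad\text{if }G\neq\emptyset,\qquad d(u,v)=+\infty\quad\text{otherwise.}\tag{1}$$
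Positive weights on the variables, as in [2], amount to a change of scale and are omitted.

Let $S$ be a finite non-empty set of labelled objects, called *prototypes*. The rule $\varphi_{S,k}$ assigns to $u$ the most frequent class among the $k$ prototypes least dissimilar to $u$. Ties are broken by fixed orders on $S$ and on $C$; a subset of the sample is ordered as in the sample. We write $\varphi_S=\varphi_{S,1}$, and call the prototype that it uses the *winner* at $u$.

### 2.2 Performance measure

Let $(X,D,Y)$ consist of a random vector $X\in\mathbb R^n$, a pattern $D$ and a class $Y$, every class having positive probability. Only $U=(D,X_D)$ and $Y$ are observed. Let $\mathcal P$ be the family of patterns with positive probability. The training sample $I$ consists of $N$ independent copies of $(U,Y)$.

The error of a rule is $\pi(\varphi)=P(\varphi(U)\ne Y)$, and $\pi_I(\varphi)$ is the fraction of $I$ that it misclassifies. The error is minimized by the Bayes rule $g$, which assigns to $(A,x)$ a class $g_A(x)$ of largest probability given $U=(A,x)$. The *excess error* is $e(\varphi)=\pi(\varphi)-\pi(g)$. A procedure is *consistent* if its excess error tends to $0$ almost surely.

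We call the distribution *regular* if $X$ has a density and
$$P(D=A\mid X,Y)>0\quad\text{a.s.},\qquad\forall A\in\mathcal P.\tag{2}$$
Thus the pattern may depend on the class and on the values that are missing.

All our counterexamples are *uniform models*. In these, $C=\{-1,1\}$, $X$ is uniform on $[0,1]^n$, and $D$ is uniform on $\mathcal P$ and independent of $(X,Y)$. Such a model is regular and is determined by $f(x)=E(Y\mid X=x)$. With $f_A=E(f(X)\mid X_A)$, one has
$$e(\varphi)=\frac1{|\mathcal P|}\sum_{A\in\mathcal P}\int_{[0,1]^A}|f_A(x)|\,\mathbf 1\{\varphi(A,x)f_A(x)<0\}\,dx.\tag{3}$$

As in [2], a *$p$-PNN rule* minimizes $\pi_I(\varphi_S)$ over the sets $S\subset I$ of cardinality $p$ that contain every class. A *voting $p$-PNN rule* minimizes $\pi_I(\varphi_{S,k})$ over the same sets and over $k\le p$. In Sections 2 and 3, $p=p_N$ is any sequence with
$$p\to\infty,\qquad p/N\to0.$$
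The next lemma is the standard sample compression argument, [4, 14].

**Lemma 1** *Almost surely, $|\pi(\varphi_{S,k})-\pi_I(\varphi_{S,k})|\to0$ uniformly over $S\subset I$ with $|S|=p$ and over $k\le p$.*

**Proof.** Fix $k$ and the indices of $S$, and condition on $S$. By Hoeffding's inequality, the error rate on the other $N-p$ objects differs from $\pi(\varphi_{S,k})$ by more than $\varepsilon$ with probability at most $2\exp(-2(N-p)\varepsilon^2)$. The objects of $S$ change that rate by at most $p/N$. There are $p\binom Np=\exp(o(N))$ choices, so the Borel-Cantelli lemma applies. □

To prove consistency it therefore suffices to exhibit feasible solutions with small excess error.

### 2.3 The need for selection

**Proposition 2** *Let $A,B\in\mathcal P$ satisfy $\emptyset\ne A\cap B\ne A$, and let $0<\theta<1/2$. There is a uniform model with the following properties. The Bayes error on pattern $A$ is $0$. For every sequence $k=o(N)$, the expected error of $\varphi_{I,k}$ on pattern $A$ has lower limit at least $\theta$.*

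**Proof.** Let $Y=-1$ if the fractional part of $\sum_{j\in A}X_j$ is less than $\theta$, and $Y=1$ otherwise. Fix a query $(A,x)$ with $x$ interior to the cube, and consider its dissimilarity to a training object. At a small value $r$, the patterns containing $A$ contribute $O(r^{|A|-1})$ to the density of this dissimilarity, whereas $B$ contributes a positive multiple of $r^{|A\cap B|-1}$. The $k$-th smallest dissimilarity tends to $0$. Hence the expected fraction of neighbors whose pattern contains $A$ tends to $0$.

Now $Y$ is independent of $X_G$ for every $G\subsetneq A$. Given all patterns and dissimilarities, the other neighbors thus have independent labels, equal to $-1$ with probability $\theta$. Along a subsequence with constant $k$, the limiting law of the prediction does not depend on $x$. Along one with $k\to\infty$, the prediction tends to $1$ in probability. In both cases the limiting error is at least $\theta$. □

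In particular, an arbitrarily small fixed proportion of incomplete records eventually ruins the classification of complete ones.

## 3 Consistency

### 3.1 Auxiliary objects

A labelled object is *available* if it lies in the support of $(U,Y)$. Since $p/N\to0$, any fixed neighborhood of an available object almost surely contains, for large $N$, at least $p$ training objects of the same pattern and class.

We shall hide prototypes from certain queries by placing some of their variables at a few fixed values. The idea is borrowed from constant imputation, [10]. Here, however, the resulting objects must be available, since the data cannot be altered.

Let $\nu_c$ be the law of $X$ given $Y=c$. For $\emptyset\ne G\subset V$, let $C_G(x)$ be the set of classes $c$ for which the density of the $G$-marginal of $\nu_c$ is positive at $x_G$.

**Lemma 3** *Let the distribution be regular and $\varepsilon>0$. There exist a compact set $E\subset\mathbb R^n$ with $P(X\in E)>1-\varepsilon$, a finite set $W\subset\mathbb R$ and $\gamma>0$ such that, for all $x,y\in E$ and $\emptyset\neq G\subset V$:*

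1. *If $\|x_G-y_G\|\le\gamma$, then $C_G(x)=C_G(y)$ and, when $G\in\mathcal P$, $g_G(x_G)=g_G(y_G)$.*
2. *If $G\subset A\in\mathcal P$, then $g_A(x_A)\in C_G(x)$.*
3. *For each $c\in C_G(x)$, the support of $\nu_c$ contains a point $x^{G,c}$, a measurable function of $x_G$, that equals $x$ on $G$ and has its other coordinates in $W$.*
4. *Every coordinate of $x$ is at distance more than $\gamma$ from $W$.*

**Proof.** Almost surely $Y\in C_G(X)$. For $G\subset A$, a class outside $C_G(X)$ therefore has conditional probability $0$ given $D=A$ and $X_A$. So item 2 holds almost surely on $\{D=A\}$, and by (2) it holds almost surely.

For almost every $x_G$ with $c\in C_G(x)$, the section of the support of $\nu_c$ over $x_G$ has positive Lebesgue measure. A sequence of independent Gaussian vectors in $\mathbb R^{V\setminus G}$ meets this section almost surely. By Fubini's theorem, some fixed sequence meets it for almost every such $x_G$. Define $x^{G,c}$ by the first term that does so, and put $x^{V,c}=x$.

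Outside a set of small probability only finitely many terms are used. Let $W$ be the set of their coordinates. Since $X$ has a density, item 4 holds outside a set of small probability when $\gamma$ is small. By Lusin's theorem, the finite-valued functions $C_G$ and $g_G$ are uniformly continuous on compact subsets of $\mathbb R^G$ of probability close to $1$. Take $E$ compact within all these sets, and decrease $\gamma$ to obtain item 1. □

For $x\in E$, $G\subset B\in\mathcal P$ and $c\in C_G(x)$, let $o(x;G,B,c)$ be the object with pattern $B$, values $(x^{G,c})_B$ and class $c$. By (2) it is available. Put $r_0=\gamma/\sqrt n$. For a query $u=(A,y_A)$ with $y\in E$, item 4 gives
$$d\big(u,o(x;G,B,c)\big)\ \begin{cases}>r_0,&\text{if }A\cap B\not\subset G,\\ =d(u,(G,x_G))=d(u,(B,x_B)),&\text{if }A\cap B\subset G.\end{cases}\tag{4}$$

### 3.2 Several neighbors

The neighbors responsible for Proposition 2 need not be removed. It is enough to make their votes cancel.

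**Theorem 4** *The voting $p$-PNN rule is consistent for every regular distribution, whatever the family $\mathcal P$.*

**Proof.** Fix $\varepsilon\in(0,1/4)$ and apply Lemma 3. For $x\in E$ and $B\in\mathcal P$ we form two finite multisets, called *packets*, of objects $o(x;G,B,c)$. We call $G$ the *level* of such an object.

The *neutral* packet starts with one object of level $B$ for each class in $C_B(x)$. The *informative* packet starts with a single object of level $B$, of class $g_B(x_B)$. Both are completed by going through the non-empty sets $G\subsetneq B$ in order of decreasing size. At step $G$, count for each class the objects whose level contains $G$. Then add objects of level $G$ until every class in $C_G(x)$ has reached the largest of these counts. Later steps do not change the counts for $G$. All packets have size at most some $\Lambda=\Lambda(n,|C|)$.

Consider a query $u=(A,y_A)$ with $y\in E$, its Bayes class $c^*$, and a radius $r\le r_0$. Put $G=A\cap B$. By (4), a packet either has no member within $r$ of $u$, or has there exactly the members whose level contains $G$. In the latter case $\|x_G-y_G\|\le\gamma$, so $c^*\in C_G(y)=C_G(x)$. Hence no class gets more votes from the packet than $c^*$, unless the packet is informative and $B\subset A$. For such a packet:

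- if $B=A$, its only vote goes to $c^*$, by item 1 of Lemma 3;
- if $B\subsetneq A$, it casts at most one vote.

For $0<\tau\le1$, let $\sigma$ be the finite measure obtained as follows. Give weight $1$ to each member of a neutral packet and weight $\tau^{n-|B|}$ to each member of an informative one. Then sum over $B\in\mathcal P$, and integrate over $x\in E$ with respect to the law of $X$. Put
$$h(u,r)=P\big(X\in E,\ d(u,(A,X_A))\le r\big).$$
For almost every query with $y\in E$, this is positive for all $r>0$. Within any radius $r\in[r_1,r_0]$ of $u$, the $\sigma$-mass of $c^*$ exceeds that of every other class by at least
$$\tau^{n-|A|}\big(h(u,r_1)-2^n\tau\big).\tag{5}$$

We now choose three constants, each time discarding queries of probability at most $\varepsilon$.

1. Choose $\theta>0$ with $h(u,r_0)>\theta$. The $\sigma$-mass within $r_0$ of $u$ then exceeds $\theta$.
2. Choose $r_1\in(0,r_0)$ with $2\Lambda\sum_BP(d(u,(B,X_B))\le r_1)<\theta$. The $\sigma$-mass within $r_1$ of $u$ is then less than $\theta$, for every $\tau$.
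3. Choose $\tau$ so that (5) is positive.

Let $|\sigma|$ be the total mass. The measure $\sigma/|\sigma|$ is a weak limit of finitely supported distributions on available objects. By a diagonal argument, there are almost surely sets $S_N\subset I$ of cardinality $p$ whose empirical distributions converge weakly to $\sigma/|\sigma|$. Changing at most $|C|$ members makes them contain every class. Let $k_N=\lceil\theta p/|\sigma|\rceil$.

Fix a query that was not discarded. The $\sigma$-mass of each class within $r$ of it is continuous in $r\in[0,r_0]$. So the corresponding proportions in $S_N$ converge uniformly in $r$, for both open and closed balls. For large $N$ the $k_N$-th neighbor lies between $r_1$ and $r_0$, and by (5) the class $c^*$ wins the vote.

Hence $\limsup e(\varphi_{S_N,k_N})\le4\varepsilon$. Since $\varepsilon$ is arbitrary, Lemma 1 completes the proof. □

### 3.3 One neighbor

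With one neighbor no cancellation is possible, and the patterns compete for each query.

**Definition 5** *The family $\mathcal P$ is* peelable *if every non-empty $\mathcal F\subset\mathcal P$ has a non-empty subfamily $\mathcal G$ such that*

*(i) some variable belongs to all members of $\mathcal G$;*

*(ii) each $A\in\mathcal G$ has a* host *$B\in\mathcal P$, $B\supset A$, for which no $A'\in\mathcal F\setminus\mathcal G$ satisfies $\emptyset\ne A'\cap B\subset A$.*

For instance, $\mathcal P$ is peelable if some variable is never missing: take $\mathcal G=\mathcal F$. It is also peelable if $V\in\mathcal P$: take a single minimal member of $\mathcal F$, with host $V$.

If no pattern contains another, (ii) says that $\mathcal G$ is a union of components of the intersection graph of $\mathcal F$. Such a family is thus peelable exactly when each of its components has a common variable. So $\{\{1,2\},\{1,3\}\}$ is peelable, whereas $\{\{1,2\},\{1,3\},\{2,3\}\}$ and $\{\{1,2\},\{2,3\},\{3,4\}\}$ are not.

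**Theorem 6** *(a) If $\mathcal P$ is peelable, the $p$-PNN rule is consistent for every regular distribution with family $\mathcal P$.*

*(b) Otherwise, there are a uniform model and $\varepsilon_0>0$ such that $e(\varphi_S)\ge\varepsilon_0$ for every finite set $S$ of arbitrarily labelled objects with patterns in $\mathcal P$ and values in $[0,1]$.*

Each part needs a lemma. The first shows that a common variable lets each pattern be served by its own prototypes. It relies on the denominator in (1), and does not use (2).

**Lemma 7** *Let $X$ have a density, let the members of $\mathcal G\subset\mathcal P$ share a variable $j$, and let $E_A\subset\mathbb R^A$ be compact for $A\in\mathcal G$. Given $\varepsilon,\theta>0$, there are finite sets $Z_A\subset E_A$ of objects with pattern $A$ such that, outside an event of probability $\varepsilon$, the conditions $D=A\in\mathcal G$ and $X_A\in E_A$ imply*
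$$d(U,Z_A)<\theta,\qquad d(U,Z_A)<d(U,Z_{A'})\quad\forall A'\in\mathcal G\setminus\{A\}.$$

**Proof.** Let $\Gamma\subset\mathbb R$ be a grid of mesh $H<\theta$, translated uniformly at random. Let $\rho$ be a small multiple of $H$, and put
$$\rho_A=(n-|A|)\rho,\qquad Z_A^*=\{x\in E_A:\operatorname{dist}(x_j,\Gamma)=\rho_A\},\qquad\Delta=\operatorname{dist}(X_j,\Gamma).$$
Move $X_j$ to distance $\rho_A$ from its nearest grid point, staying on the same side. The displacement is at most $H$ and is independent of $X$. By continuity of translation in $L^1$, the probability that this move takes $X_A$ out of $E_A$ tends to $0$ with $H$. Also $P(\Delta\le2n^2\rho)\le4n^2\rho/H$. Fix $H$, $\rho$ and a translation for which these events have total probability below $\varepsilon/2$.

Outside them,
$$d(U,Z^*_A)\le\frac{\Delta-\rho_A}{\sqrt{|A|}}<\theta,\qquad d(U,Z^*_{A'})\ge\frac{\Delta-\rho_{A'}}{\sqrt{|A\cap A'|}}.$$
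We check that the second fraction exceeds the first. If $A\subsetneq A'$, the denominators agree and $\rho_{A'}<\rho_A$. Otherwise $|A\cap A'|\le|A|-1$, and
$$\Delta-\rho_{A'}>\Big(1-\frac1{2n}\Big)\Delta\ge\Delta\sqrt{1-1/|A|}.\tag{6}$$
Finally, replace each $Z_A^*$ by a sufficiently dense finite subset. The strict inequalities persist outside an event of probability $\varepsilon/2$. □

**Proof of Theorem 6(a).** Applying Definition 5 repeatedly, split $\mathcal P$ into $\mathcal G_1,\dots,\mathcal G_L$, where $\mathcal G_l$ is obtained from $\mathcal F=\mathcal G_l\cup\dots\cup\mathcal G_L$. Let $B(A)$ be the host of $A$. Apply Lemma 3, and let $E_A$ be the projection of $E$ on $\mathbb R^A$.

Start with one available prototype of each class, and treat $l=L,\dots,1$ in this order. Almost surely $U$ has positive dissimilarity to the finitely many prototypes already built. Choose $\theta_l\le r_0$ such that all these dissimilarities exceed $\theta_l$ with probability at least $1-\varepsilon$. Apply Lemma 7 to $\mathcal G_l$ and $\theta_l$, and add the prototypes
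$$o\big(x;A,B(A),g_A(x_A)\big),\qquad A\in\mathcal G_l,\ x_A\in Z_A.$$
Call the final set $S_0$.

Exclude the exceptional events, of total probability at most $(2L+1)\varepsilon$, and let $D=A\in\mathcal G_l$. By (4), the nearest prototype built for $A$ has dissimilarity less than $\theta_l$ to $U$. By item 1 of Lemma 3, all prototypes built for $A$ that are this close have class $g_A(X_A)$. Every prototype not built for $A$ is strictly farther:

- If it was built before stage $l$, this follows from the choice of $\theta_l$.
- If it was built for another member of $\mathcal G_l$, it follows from (4) and Lemma 7.
- If it was built for $A'\in\mathcal G_{l'}$ with $l'<l$, then by (ii) the set $A\cap B(A')$ is empty or not contained in $A'$. Its dissimilarity thus exceeds $r_0$.

Hence, for some $\eta>0$ and with probability at least $1-(2L+2)\varepsilon$, the Bayes class is nearer than every other class by more than $2\eta$.

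For large $N$, choose $p$ training objects from the $\eta$-neighborhoods of the members of $S_0$, with matching pattern and class and at least one from each neighborhood. The dissimilarity to each class changes by at most $\eta$, so the excess error is at most $(2L+2)\varepsilon$. Lemma 1 completes the proof. □

**Corollary 8** *If $X$ has a density and some variable is never missing, the $p$-PNN rule is consistent even without (2).*

**Proof.** Almost surely $U$, labelled with its Bayes class, is available. For each $A$, choose a compact set $E_A$ of such points, of almost full probability given $D=A$, on which $g_A$ is continuous. Repeat the preceding proof with $L=1$, using the sets $Z_A$ themselves, labelled by $g_A$, as prototypes. □

The second lemma shows that alternating labels force a prototype recording all the relevant variables to be nearest somewhere.

**Lemma 9** *Let $K\subset A$ be a possibly empty set of variables recorded in every prototype. Let $Q\subset\mathbb R^A$ be a product set with one value in each variable of $K$ and two in each other variable. Suppose that $\varphi_S(A,\cdot)$ differs on any two points of $Q$ that differ in exactly one variable. Then $\min_{x\in Q}d((A,x),S)$ is attained by a prototype whose pattern contains $A$.*

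**Proof.** Among the minimizing pairs $(x,s)$, take one with $s$ first in the order of $S$. Then $s$ is the winner at $x$. If some $j\in A$ is missing in $s$, then $j\notin K$, and switching $x_j$ gives another minimizing pair with the same $s$. So $s$ wins there too, a contradiction. □

We also use a scaling argument familiar from the study of parallel sets, [12]. Given a finite set $Z\subset\mathbb R^G$ and $0<\kappa<1$, *shrinking towards $Z$* maps $x$ to $z+\kappa(x-z)$, where $z$ is the point of $Z$ nearest to $x$. It maps each Voronoi cell into itself. Hence it multiplies volumes by $\kappa^{|G|}$ and distances to $Z$ by $\kappa$.

**Proof of Theorem 6(b).** Let $\mathcal F$ violate Definition 5. Let $\chi_A(x)=\prod_{j\in A}\operatorname{sign}(1/2-x_j)$ and $b=2^{-n-1}$, and take
$$f=\sum_{A\in\mathcal F}b^{\,n+1-|A|}\chi_A.$$
For $A\in\mathcal F$, only the terms indexed by subsets of $A$ survive in $f_A$. So $f_A$ has the sign of $\chi_A$, and $|f_A|\ge b^n/2$ almost everywhere.

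A random *box* $\xi$ consists of two values for each variable, uniform on $[0,1/2]$ and on $[1/2,1]$ respectively, all independent. Its *$A$-corners* are the $2^{|A|}$ objects of pattern $A$ formed with these values. Call the box *clean* if $\varphi_S=\chi_A$ on all $A$-corners, for all $A\in\mathcal F$. By (3), the probability $w$ that the box is not clean is at most a constant times $e(\varphi_S)$. It suffices to bound $w$ from below, and we may assume $w<1/2$.

Let $T_A(\xi)$ be the least dissimilarity between an $A$-corner and $S$, and let $T=\min_{A\in\mathcal F}T_A$. We show that $T$ is concentrated on one scale if $w$ is small, and then that it cannot be.

In a clean box, Lemma 9 shows that each $T_A$ is attained by a prototype with some pattern $B_A\supset A$. Draw an arc $A\to A'$ within $\mathcal F$ when $\emptyset\ne A'\cap B_A\subset A$. Comparing this prototype with an $A'$-corner that agrees with the optimal $A$-corner on $A\cap A'$ gives
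$$T_{A'}\le\sqrt n\,T_A.\tag{7}$$
The family $\mathcal G$ of patterns reachable from a minimizer of $T_A$ satisfies (ii), so it violates (i). Hence, with $M=n^{|\mathcal F|/2}$, every variable $j$ is missing from some $A\in\mathcal F$ with $T_A\le MT$. Changing the two values of variable $j$ leaves this $T_A$ unchanged, so it multiplies $T$ by at most $M$.

Pass from $\xi$ to an independent box $\xi'$, one variable at a time. Each intermediate box has the law of $\xi$, so
$$P\big(T(\xi')>M^nT(\xi)\big)\le nw.\tag{8}$$

Let $t$ be a median of $T$. It is positive, and it is finite because $w<1/2$. Apply a union bound over corners and patterns to $P(T\le t)\ge1/2$. It gives $A\in\mathcal F$ and $B\in\mathcal P$, with $G=A\cap B\ne\emptyset$, such that the points of $[0,1]^G$ within distance $t\sqrt{|G|}$ of the projected prototypes of pattern $B$ have volume at least some $\alpha=\alpha(n)>0$.

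Shrink this set towards those projections, with $\kappa=M^{-n}/2$. The image stays in the cube. A randomly chosen $A$-corner is uniform on $[0,1]^A$, so $P(T\le\kappa t)\ge\alpha\kappa^n$. Since $P(T(\xi')\ge t)\ge1/2$, inequality (8) yields $nw\ge\alpha\kappa^n/2$. □

**Remark 10** The proof of (b) is unchanged, constants included, if the sides of the cube are rescaled. The obstruction therefore cannot be removed by tuning positive weights in (1). Since labels are arbitrary, it also applies to relabelled prototype rules such as those of [8, 9], when they are used with the partial distance.

## 4 The number of prototypes

### 4.1 Sources with a common core

Let $C=\{-1,1\}$, $0<\beta\le1$ and $0<a\le1/(4|\mathcal P|)$. Let $\mathcal H$ be the set of distributions with family $\mathcal P$ such that, for all $A\in\mathcal P$ and $c\in C$:

- the measure $P(D=A,Y=c,X_A\in\cdot\,)$ is carried by $[0,1]^A$ and has a density with values in $[a,1/a]$;
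- the function $f_A(x)=E(Y\mid U=(A,x))$ satisfies $|f_A(x)-f_A(x')|\le\|x-x'\|^\beta$.

Define
$$\mathcal E(N,p)=\inf\ \sup_{\mathcal H}\ E\,e(\varphi_S),$$
where the infimum is over all procedures that select at most $p$ prototypes from $I$. From now on, the constants hidden in $O$, $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $n$, $\mathcal P$, $\beta$ and $a$.

**Theorem 11** *Let $K=\bigcap_{A\in\mathcal P}A$, $q=|K|$ and $m=\max_{A\in\mathcal P}|A|$. Assume that $1\le q<m$, and that no variable outside $K$ belongs to all maximal patterns. Then*
$$\mathcal E(N,p)\asymp p^{-1/(m/\beta+m/q-1)}+N^{-1/(m/\beta+\max\{2,\,m/q\})}.\tag{9}$$
*The upper bound is attained by a polynomial-time procedure.*

Among all classifiers the minimax rate is $N^{-1/(m/\beta+2)}$, attained by one histogram rule per pattern. Prototypes therefore reach it exactly when $q\ge m/2$.

For instance, let two sources record five variables each, only one of them common, and let $\beta=1$. Excess error $\lambda$ then needs order $\lambda^{-9}$ prototypes and $\lambda^{-10}$ training objects. Histograms need $\lambda^{-5}$ cells and $\lambda^{-7}$ objects.

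**Proof.** The lower bound is proved in the Appendix. For the upper bound, let $\lambda$ be a large constant multiple of the right-hand side of (9). We may assume that $\lambda$ is small. Put $H=1/\lfloor\lambda^{-1/\beta}\rfloor$ and $\rho=H\lambda^{1/q}$, so that
$$N\rho^m\ge1,\qquad NH^m\lambda^2\ge1.\tag{10}$$

Split $I$ into two halves, and each $[0,1]^A$ into cubes of side $H$. Let $\hat f_{A,Q}$ be the mean label of the objects of pattern $A$ from the first half that lie in the cube $Q$, or $0$ if there are none. Let $\hat g_A$ equal $1$ on $Q$ if $\hat f_{A,Q}\ge0$, and $-1$ otherwise. Let $\Gamma$ be the set of centers of the cubes of $[0,1]^K$, and put $\rho_A=(m+1-|A|)\rho$.

An object $(A,x)$ of the second half is *eligible* if its class is $\hat g_A(x)$ and $\operatorname{dist}(x_K,\Gamma)\le\rho_A$. For each $A$, keep a maximal $\rho/4$-separated set of eligible objects. (If no object is eligible, keep an arbitrary one.) The number kept is
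$$O(H^{-q}\rho^{q-m})=O(\lambda^{1-m/\beta-m/q}),$$
which is at most $p$ by the choice of $\lambda$.

Consider a query $(A,x)$ and put $\Delta=\operatorname{dist}(x_K,\Gamma)$. For a random query,
$$P(\Delta\le t\rho)\lesssim t^q\lambda\qquad\forall t>0.\tag{11}$$
So we may assume $\Delta>2m^2\rho$. Let $z$ be the point at distance $\rho_A-\rho/4$ from the center nearest to $x_K$, in the direction of $x_K$. Put
$$R=\Big\{y\in[0,1]^A:\ \|y_K-z\|\le\rho/4,\ \ \|y_{A\setminus K}-x_{A\setminus K}\|\le\tfrac12\sqrt{\rho\Delta}\Big\}.$$
Given the first half, $R$ contains no eligible object of pattern $A$ with probability at most $\exp(-a\lfloor N/2\rfloor\operatorname{vol}R)$. By (10), $N\operatorname{vol}R\gtrsim\sqrt{\Delta/\rho}$ if $A\ne K$, and $N\operatorname{vol}R\gtrsim1/\lambda$ if $A=K$. By (11), this probability averages to $O(\lambda)$ over the query.

Suppose that $R$ contains an eligible object $y$, and put $\ell=\Delta-\rho_A+\rho/2\ge\Delta/2$. Then
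$$\|x-y\|^2\le\ell^2+\rho\Delta/4<(\ell+\rho/4)^2.$$
So some prototype of pattern $A$ is at Euclidean distance less than $\Delta-\rho_A+\rho\le\Delta$ from $x$.

A prototype of pattern $A'\supsetneq A$ has dissimilarity at least $(\Delta-\rho_A+\rho)/\sqrt{|A|}$. A prototype of pattern $A'\not\supset A$ has dissimilarity at least $(\Delta-m\rho)/\sqrt{|A|-1}$, which exceeds $\Delta/\sqrt{|A|}$ as in (6). Hence the winner has pattern $A$ and lies within $\Delta=O(H)$ of $x$.

The excess error at $x$ is thus at most the sum of $|\hat f_{A,Q}-f_A(x)|$ over $O(1)$ cubes near $x$. Its expectation is $O(H^\beta+(NH^m)^{-1/2})=O(\lambda)$. □

### 4.2 Databases with complete records

When blanks are scattered independently, much as in the experiments of [2], complete records occur. The first term of (9) is then replaced by $p^{-\beta/n}$, the order given by a regular grid when nothing is missing.

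**Proposition 12** *If $V\in\mathcal P$ and $N\geq 2$, then*
$$\mathcal E(N,p)\lesssim p^{-\beta/n}+(N/\log N)^{-1/(n/\beta+\max\{2,n\})}.$$

**Proof.** Let $\lambda$ be a large multiple of the right-hand side, again assumed small. Define $H$ and $\hat g_A$ as above, and put $\rho=H\lambda$ and $\rho_A=(n+1-|A|)\rho$.

For each $A\in\mathcal P$ and each cube center $z\in[0,1]^A$, take a $\rho/4$-net of $\mathbb B(z,\rho_A)$ of bounded size, and extend its points by zeros outside $A$. Within $\rho/4$ of each resulting point, select a complete object of class $\hat g_A(z)$ from the second half. This requires $O(H^{-n})\le p$ objects. Since $N\rho^n$ is at least a large multiple of $\log N$, they all exist with probability $1-O(\lambda)$.

With probability $1-O(\lambda)$, a query $(A,x)$ has all its coordinates above $2\sqrt nH$ and lies at distance $\Delta>n\rho$ from the nearest center. All its dissimilarities have the same denominator, so we compare distances in $\mathbb R^A$.

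Some prototype built for $A$ is within $\Delta-\rho_A+\rho/2$. Those built for $A'\supsetneq A$ are at distance at least $\Delta-\rho_A+3\rho/4$. Those built for $A'\not\supset A$ have a coordinate in $A$ that is at most $\rho/4$, so they are farther than $\Delta$. The winner was therefore built for $A$, and we conclude as in Theorem 11. □

## 5 Conclusion and further research

Prototype selection is usually presented as a way to save storage and query time. Under the partial distance it also restores the consistency that the $k$-NN rule loses. Whether one neighbor suffices can be read off the list of patterns. When it does, any $p$ with $p\to\infty$ and $p/N\to0$ will serve.

Several questions remain. The rate (9) is attained by a specific selection procedure, and we do not claim it for the minimizer of the empirical error. We do not know the exact rates for all peelable families, nor whether the second term in Proposition 12 is sharp. Finally, our constructions use a density, so qualitative variables need a separate study.

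## Appendix

We prove the lower bound in Theorem 11. Fix a pattern $A_0$ with $m$ variables. Throughout, $S$ is a finite set of labelled objects with patterns in $\mathcal P$ and values in $[0,1]$. On $\mathbb R^{A_0}$ define
$$F(y)=\sin\Big(8\pi(m+1)^2\operatorname{dist}(y,\mathbb Z^{A_0})^2+\pi\sum_jy_j\Big).$$
This function is Lipschitz, and adding $1$ to any coordinate changes $F$ into $-F$.

Every unit segment contains a piece of length $1/(m+1)$ with a fixed nearest lattice point. On that piece the argument of the sine is a quadratic that varies by at least $2\pi$. Hence each of the sets $\{F\ge1/2\}$ and $\{F\le-1/2\}$ occupies length $\gtrsim1$ on *every* unit segment.

For $H>0$ put
$$\mathrm{Err}=\{x\in\mathbb R^{A_0}:\ \varphi_S(A_0,x)F(x/H)\le-1/2\}.$$

**Lemma 13** *If $d((A_0,x^0),S)>(m+3)H$, then $\mathrm{Err}\cap\mathbb B(x^0,(m+1)H)$ has volume $\gtrsim H^m$.*

**Proof.** Rescale so that $H=1$, and call this volume $v$. The dissimilarity to $S$ exceeds $2$ throughout $\mathbb B(x^0,m+1)$. For $0\le i\le m$, let $v_i$ be the volume of the points of $\mathbb B(x^0,m+1-i)$ whose winner shares at most $i$ variables with $A_0$. Then $v_0=0$, because all patterns contain $K$, and $v_m=\operatorname{vol}\mathbb B(x^0,1)$.

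Fix $G\subset A_0$ with $|G|=i\ge1$. Let $W_G$ be the set of $x\in\mathbb B(x^0,m+1-i)$ whose winner $s$ shares exactly $G$ with $A_0$. For $t\in[0,1]$, let $\Phi_t(x)$ be obtained by moving $x_G$ a distance $t$ towards $s_G$.

The dissimilarity to $s$ drops by $t/\sqrt i$. The dissimilarity to any prototype sharing at least $i$ variables with $A_0$ drops by at most this amount. So $s$ remains first among these prototypes. It follows that $\Phi_t$ is injective on $W_G$, and that the winner at $\Phi_t(x)$ either is $s$ or shares fewer than $i$ variables. The Jacobian of $\Phi_t$ is $(1-t/\|x_G-s_G\|)^{i-1}\ge2^{-m}$.

For each $x\in W_G$, the product of $F(\Phi_t(x))$ and the label of $s$ is at most $-1/2$ for a set of $t$ of length $\gtrsim1$. For those $t$, the point $\Phi_t(x)$ is counted in $v$ or in $v_{i-1}$. Integrating over $x$ and $t$ gives $\operatorname{vol}W_G\lesssim v+v_{i-1}$. Thus $v_i\lesssim v+v_{i-1}$, and by induction $v_m\lesssim v$. □

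The next lemma shows that an accurate set of prototypes must crowd into many thin tubes, as it does in the proof of the upper bound.

**Lemma 14** *There is a constant $\varepsilon>0$ with the following property. Let $\lambda$ be small enough, $H=\lambda^{1/\beta}$ and $\rho=H\lambda^{1/q}$. Then $\mathcal H$ contains a uniform model in which, whenever $e(\varphi_S)\le\varepsilon\lambda$, there are $\gtrsim H^{-q}$ disjoint balls in $\mathbb R^K$, with radii $t_i\lesssim\rho$, such that the $i$-th ball contains $s_K$ for $\gtrsim t_i^{\,q-m}$ prototypes $s$.*

**Proof.** Let $J_0=[0,1/5]$, $J_1=[4/5,1]$ and $J=J_0\cup J_1$. Let $\psi$ equal $1$ on $J_0$, $0$ on $[2/5,3/5]$ and $-1$ on $J_1$, and be linear in between. It has mean zero. Fix $j_0\in A_0\setminus K$ and put
$$f(x)=b\sum_{A\text{ maximal}}\ \prod_{j\in A\setminus K}\psi(x_j)\ +\ b\lambda\,\big(1-|\psi(x_{j_0})|\big)F(x_{A_0}/H).$$
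For a small constant $b$, this model belongs to $\mathcal H$. For maximal $A$, conditioning on $X_A$ annihilates all the other products in the sum. So $f_A$ is within $b\lambda$ of $b\prod_{j\in A\setminus K}\psi(x_j)$.

A random box $\xi$ now consists of two values for each $j\notin K$, uniform on $J_0$ and on $J_1$, all independent. Its $A$-corners *over* $z\in[0,1]^K$ take the value $z$ on $K$. The box is *clean over $z$* if $\varphi_S$ agrees with the sign of $f_A$ on all these corners, for all maximal $A$. Let $w(z)$ be the probability that it is not. At the corners, the sign of $f_A$ alternates and $|f_A|\ge b/2$. So (3) gives
$$\int w(z)\,dz\lesssim\lambda.\tag{12}$$
Let $T_A(z,\xi)$ be the least dissimilarity between an $A$-corner over $z$ and $S$, and let $T$ be the minimum of $T_A$ over maximal $A$.

*Step 1: prototypes are needed at scale $H$.* Let $\Omega$ be the set of $x\in[0,1]^{A_0}$ with $x_{j_0}\in[2/5,3/5]$ and $x_j\in J$ for the other $j\in A_0\setminus K$. On $\Omega$ we have $f_{A_0}(x)=b\lambda F(x/H)$, so $\operatorname{vol}(\mathrm{Err}\cap\Omega)\lesssim\varepsilon$.

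Consider the points $x$ with $\mathbb B(x,(m+1)H)\subset\Omega$ and $|F(x/H)|\ge1/2$. They have volume $\gtrsim1$. By Lemma 13 and Fubini's theorem, those with $d((A_0,x),S)>(m+3)H$ have volume $\lesssim\varepsilon$. So do those for which $x+\{0,H\}^{A_0}$ meets $\mathrm{Err}$. Fix $\varepsilon$ so small that the remaining points have volume $\gtrsim1$.

For each remaining $x$, the rule alternates on $x+\{0,H\}^{A_0}$. By Lemma 9 and the maximality of $A_0$, a prototype of pattern $A_0$ lies within $O(H)$ of $x$.

By assumption some maximal pattern $B$ omits $j_0$. On $A_0\cap B$, a uniform point of $\Omega$ has the same law as a random $B$-corner over a uniform $z$. Hence there are constants $M_0,\alpha_0>0$ and a set $Z_0\subset[0,1]^K$ of volume at least $\alpha_0$ such that
$$P\big(T(z,\xi)\le M_0H\big)\ge\alpha_0\qquad\forall z\in Z_0.\tag{13}$$

*Step 2: a scale that is sometimes reached is usually reached.* Call $(z,t)$ *covered* if, for a fraction at least $2^{-m-1}$ of the points $y\in J^{A_0\setminus K}$, some prototype of pattern $A_0$ is within Euclidean distance $t$ of $(z,y)$. Comparing volumes, we obtain
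$$(z,t)\text{ covered}\ \Longrightarrow\ \big|\{s\in S:s_K\in\mathbb B(z,t)\}\big|\gtrsim t^{\,q-m}.\tag{14}$$
Put $M=n^{n/2+1}$. We claim that, for any $\alpha\in(0,1]$,
$$P\big(T(z,\xi)\le t\big)\ge\alpha\ \text{ and }\ w(z)\le\frac{\alpha}{4n}\ \Longrightarrow\ (z,Mt)\text{ is covered}.\tag{15}$$

Indeed, in a clean box Lemma 9 shows that each $T_A$ is attained by a prototype of pattern $A$. All patterns overlap, so (7) holds for any two maximal ones. Each $j\notin K$ is missing from some maximal pattern. Hence changing the values of variable $j$ in a clean box multiplies $T$ by at most $\sqrt n$. As in (8),
$$P\big(T(z,\xi')>n^{n/2}\,T(z,\xi)\big)\le nw(z)\le\alpha/4.$$
By independence, $P(T(z,\xi')>n^{n/2}t)\le1/4$. So with probability at least $1/2$ the box is clean and $T\le n^{n/2}t$. In that case one of its at most $2^m$ $A_0$-corners is within Euclidean distance $Mt$ of a prototype of pattern $A_0$. This proves (15).

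*Step 3: passing to a smaller scale.* Let $\kappa=1/(6M)$, and let $(z,t)$ be covered, with $t\le MM_0H$. Discard the points $y$ within $t$ of the complement of $J^{A_0\setminus K}$; they form a fraction $O(H)$.

Cover $\mathbb B(z,t)\cap[0,1]^K$ by $O(1)$ balls of radius $\kappa t$ centered in it. For one of them, $\mathbb B(z',\kappa t)$, the remaining points $y$ within distance $t$ of the set
$$Z=\{s_{A_0\setminus K}:\ s\in S,\ D(s)=A_0,\ s_K\in\mathbb B(z',\kappa t)\}$$
have volume $\gtrsim1$. Shrink them towards $Z$ with ratio $\kappa$. The image stays in $J^{A_0\setminus K}$, has volume $\gtrsim1$, and lies within $\kappa t$ of $Z$. Hence, for a constant $\alpha_1>0$,
$$P\big(T(z'',\xi)\le3\kappa t\big)\ge\alpha_1\qquad\forall z''\in\mathbb B(z',\kappa t)\cap[0,1]^K.$$

Call a point of $[0,1]^K$ *bad* if $w$ exceeds $\min\{\alpha_0,\alpha_1\}/(4n)$ there. By (12), the bad points have volume $\lesssim\lambda$. Two cases may occur:

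- Some such $z''$ is not bad. Then $(z'',t/2)$ is covered, by (15), and $\|z''-z\|\le2t$.
- All such $z''$ are bad. Then the bad points in $\mathbb B(z,2t)$ have volume $\gtrsim t^q$.

*Step 4: counting.* Let $z^0\in Z_0$ not be bad. By (13) and (15), the pair $(z^0,MM_0H)$ is covered. Apply Step 3 for as long as the first case occurs. Since $S$ is finite and $q<m$, (14) shows that this process stops. It ends with a covered pair $(z,t)$ such that $\mathbb B(z,2t)$ lies in $\mathbb B(z^0,4MM_0H)$ and contains bad points of volume $\gtrsim t^q$.

For small $\lambda$, the points of $Z_0$ that are not bad have volume at least $\alpha_0/2$. Among them choose $L\gtrsim H^{-q}$ points at mutual distance more than $8MM_0H$. The resulting balls $\mathbb B(z_i,2t_i)$ are disjoint, so $\sum_it_i^q\lesssim\lambda$. At least half of them therefore satisfy $t_i\lesssim(\lambda/L)^{1/q}\lesssim\rho$. By (14), these are the required balls. □

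**Proof of the lower bound in Theorem 11.** By Lemma 14, $e(\varphi_S)\le\varepsilon\lambda$ implies
$$|S|\gtrsim H^{-q}\rho^{q-m}=\lambda^{-(m/\beta+m/q-1)}.$$
Taking for $\lambda$ a small multiple of $p^{-1/(m/\beta+m/q-1)}$ gives the first term of (9).

Next, split $[0,1]^K$ into $\asymp N/\log(2N)$ equal cubes. By Chernoff's bound, with probability at least $1/2$ each cube contains the $K$-parts of $O(\log 2N)$ training objects. Every ball of radius $t$ then contains $O(Nt^q+\log2N)$ of them. On this event, if some $S\subset I$ has $e(\varphi_S)\le\varepsilon\lambda$, Lemma 14 gives $t\lesssim\rho$ with
$$t^{\,q-m}\lesssim Nt^q+\log2N.$$
So either $N\gtrsim t^{-m}$ or $\log2N\gtrsim1/t$. In both cases $N\gtrsim\rho^{-m}=\lambda^{-(m/\beta+m/q)}$. Taking for $\lambda$ a small multiple of $N^{-1/(m/\beta+m/q)}$, we obtain
$$\mathcal E(N,p)\gtrsim N^{-1/(m/\beta+m/q)}.$$

The remaining bound, $\mathcal E(N,p)\gtrsim N^{-1/(m/\beta+2)}$, holds for all classifiers by the usual application of Assouad's lemma, see e.g. [1]. Split $[0,1]^{A_0}$ into cubes $Q$ of side $h\asymp N^{-1/(m+2\beta)}$. Take the uniform models with $f(x)=\pm b\operatorname{dist}(x_{A_0},\partial Q)^\beta$ for $x_{A_0}\in Q$, with an independent fair sign for each cube. They belong to $\mathcal H$ for small $b$.

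Changing one sign changes the law of the sample by Kullback-Leibler divergence $O(Nh^{m+2\beta})=O(1)$. So at each point any rule has the wrong sign with probability $\gtrsim1$. By (3), its expected excess error is $\gtrsim h^\beta\asymp N^{-1/(m/\beta+2)}$. The three bounds together give (9). □
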